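# Lower Bounds for Cutting Planes from Relaxed Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuts allow relaxed decision diagrams with different variable orders to strengthen one another. We prove size lower bounds for algorithms that exploit this. In our model, any number of diagrams may be built from the constraints and from earlier cuts, and combined with split cuts and branching on variables. Each cut may use its own variable orders, but only a bounded number of them. Consider random set covering instances with $n$ variables and $m\ge n^2$ constraints of $k$ variables each, where $C\ln m\le k\le n/C$ for a large constant $C$. The linear programming bound is at most $r=n/k$ and, with high probability, the optimal value is $\Omega(r\ln m)$. We show that, with high probability, establishing any bound $t\ge Cr\ln r$ requires total size $e^{\Omega(t)}$. In particular, for every quasi-polynomial size limit, there are instances on which these methods close only an $O(\log\log n/\log n)$ fraction of the integrality gap.

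## 1 Introduction

A relaxed decision diagram represents a superset of the feasible points of an integer program, so every inequality valid for its points can be used as a cut. Following Becker et al. (2005), who derived cuts from exact diagrams for subsets of constraints, Tjandraatmadja and van Hoeve (2019) showed how to generate facets of the convex hull of a relaxed diagram. Further separation methods appear in Davarnia and van Hoeve (2021) and Castro et al. (2022). In this paper, we ask how much of the integrality gap such cuts can close.

The experiments of Tjandraatmadja and van Hoeve suggest the question. Their cuts are effective on set covering instances of small bandwidth and lose their effect as the bandwidth grows. Those experiments use one diagram and one variable order, and the method itself allows much more. Two diagrams with different orders cannot in general be intersected efficiently, but their cuts can enter the same linear program (LP). They can also serve as constraints when a third diagram is built or filtered; see Li and Davarnia (2026) for a solver that filters diagrams with cuts. Cuts thus carry information from one variable order to another. One might hope that many rounds of this exchange succeed where a single diagram fails.

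We show that on random set covering instances they do not. We consider computations that build diagrams, extract cuts, build new diagrams from these cuts, and interleave this with split cuts and branching on variables. There is no restriction on the coefficients, the choice of nodes to merge, the number of rounds, or the total number of variable orders. We require only that each individual cut be derived from earlier inequalities using a bounded number of orders. The cut generator above uses one. The size of a computation counts its inequalities and the nodes of all its diagrams, including intermediate ones.

Suppose that each of $m\ge n^2$ constraints contains $k$ random variables out of $n$, where $C\ln m\le k\le n/C$, and let $r=n/k$. With high probability, the LP bound is $\Theta(r)$, the optimal value is $\Omega(r\ln m)$, and every computation that establishes a bound $t\ge Cr\ln r$ has size $e^{\Omega(t)}$. The constants depend on the number of orders per cut. Since the bound $t$ can be proved by enumerating all points with fewer than $t$ ones, in size $mn^{t+O(1)}$, little can be gained over enumeration beyond this threshold.

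Two choices of parameters illustrate the result. If $m=n^2$ and $r=\ln^c n$ for a constant $c\ge1$, computations of size $\exp(\ln^c n)$ remain a factor $\Omega(\log n/\log\log n)$ away from the optimal value, whereas the LP bound is already within a factor $O(\log n)$ (Lovász 1975). If $m$ is a suitable polynomial and $k=\Theta(\log n)$, coming within a prescribed constant factor takes size $2^{\Omega(n)}$. The theorem also applies to an explicit family of instances from finite geometry.

Size lower bounds for cutting planes go back to Pudlák (1997). They were extended to split cuts by Dash (2010), to arbitrary sound inferences from two inequalities by Filmus et al. (2016), and to random formulas by Hrubeš and Pudlák (2017) and Fleming et al. (2017). Recently, Sheshadri (2026) obtained them for Lovász–Schrijver proofs. These results do not cover cuts from diagrams, which can be exponentially stronger than classical cutting planes (Buss et al. 2018). Moreover, their proofs fix one partition of the variables and require every inference to be simple with respect to it. A diagram of constant width can compute the inner product of the two parts modulo 2, provided that its order interleaves them.

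Reasoning with diagrams was introduced as a proof system by Atserias et al. (2004). The closest earlier lower bounds each give up one feature that we need. Krajíček (2008) allows relaxation and reuse of derived lines, but only one order in the entire proof. Itsykson et al. (2020) allow arbitrarily many orders, but only exact diagrams. Buss et al. (2021) allow relaxation and $\varepsilon\log n$ orders, but no reuse. To our knowledge, ours is the first lower bound that allows relaxation, reuse and an unbounded number of orders together. We do not settle the problem of Buss et al. in which diagrams may also be reordered without limit between two cuts.

Our proof builds on the bottleneck counting method of Haken and Cook (1999), as developed for cutting planes by Garg et al. (2018) and Sokolov (2024), and on spread families (Alweiss et al. 2021, Lovett et al. 2022). The new idea is to run this method at two levels. The outer level follows only the inequalities, and keeps one partition of the variables throughout. For each cut, the inner level moves to a subcube on which this partition is compatible with the orders used for that cut. Whatever is discarded at the inner level is then forgotten, so the different orders never interfere.

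The paper proceeds as follows. Section 2 defines the model and relates it to algorithms. Section 3 states the lower bound and applies it to random and explicit instances. Section 4 develops three combinatorial lemmas, and Section 5 proves the lower bound. Section 6 closes with open questions.

## 2 Decision Diagrams and Proofs

Given sets $T_1,\dots,T_m\subseteq\{1,\dots,n\}$, the set covering problem is

$$\min\Big\{\sum_{j=1}^n z_j:\ \sum_{j\in T_i}z_j\ge1\ \ \forall i,\ \ z\in\{0,1\}^n\Big\}.$$

We call the indices $j$ *columns* and the sets $T_i$ *rows*, and we identify a binary point with the set of columns where it equals one. A set of columns *covers* the rows that it intersects.

### 2.1 Weighted diagrams

A *weighted diagram* consists of an order of the variables and a directed graph with $n+1$ layers. The first layer contains only the root and the last only the terminal. Every node in layer $j\le n$ has one 0-arc and one 1-arc to layer $j+1$, corresponding to the values of the $j$-th variable in the order. Every arc has a real weight. A binary point determines a path from the root to the terminal, and it *satisfies* the diagram if the weight of this path is nonnegative.

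An ordinary binary decision diagram (BDD) may have missing arcs, and it represents the points whose paths reach the terminal. To turn it into a weighted diagram, add a chain of extra nodes, one per intermediate layer, that leads to the terminal. Direct each missing arc into this chain with weight $-1$, and give all other arcs weight zero. Long arcs can first be expanded, which multiplies the size by $O(n)$.

### 2.2 Proofs of a bound

It is necessary to account for the construction of a diagram and not only for its width. Indeed, the points with at least as many ones as an optimal solution form a relaxed BDD of width at most $n+1$, and this BDD yields the optimal bound with a single cut. We therefore require each diagram to be justified, in a very permissive way.

Let $t$ and $f\ge2$ be integers. A *proof of the bound $t$ with fan-in $f$* is a sequence of *lines* ending in the inequality $0\ge1$. Each line is a linear inequality with real coefficients or a weighted diagram, and is of one of two kinds:

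1. an *initial* inequality, that is, a covering constraint or the cutoff $\sum_j z_j\le t-1$; or
2. a line that is satisfied by every binary point satisfying its *premises*, which are at most $f$ earlier lines.

A line may be a premise any number of times. If such a proof exists, the optimal value is at least $t$. The *size* of an inequality is one, the size of a diagram is its number of nodes, and the size of a proof is the sum of the sizes of its lines.

The *history* of an inequality is the smallest set of diagram lines that contains every diagram among its premises, and every diagram among the premises of a member. In other words, we trace the derivation backwards and stop whenever we meet an inequality. A proof has *$d$ orders per cut* if the diagrams in the history of each inequality use at most $d$ different orders. These orders may change freely from one inequality to the next.

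### 2.3 From algorithms to proofs

Consider a branch-and-cut algorithm that branches on variables. At each search node, it has available the constraints, the variable bounds, the branching decisions, a cutoff from the incumbent, and everything generated at that node or its ancestors. It may apply the following operations in any sequence.

1. Add an inequality that is valid for the current LP, or a split cut for it. This includes Chvátal–Gomory and Gomory mixed-integer cuts.
2. Build a relaxed BDD top-down from available inequalities, in any variable order. Each node stores the residual right-hand side of each inequality. Any nodes of a layer may be merged by keeping the weakest residuals. An arc is omitted when some residual can no longer be met.
3. From a BDD, form another BDD with the same order that contains all of its points satisfying one further inequality, or one further BDD with that order. This includes intersection, refinement, filtering and relaxation.
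4. Add any inequality that is valid for the points of a BDD, such as a target cut, a Lagrangian cut, or the objective bound of the BDD.

**Proposition 1.** *Let $t$ be an integer not exceeding the optimal value. Suppose that such an algorithm reaches a tree in which the LP of every leaf is infeasible or has value greater than $t-1$. Then there is a proof of the bound $t$ with fan-in 2 and one order per cut. Its size is polynomial in $m$, $n$, and the total number of inequalities, BDD nodes and search nodes created.*

*Proof.* Variable bounds need no premises, and any cutoff from an incumbent follows from $\sum_jz_j\le t-1$. Assume first that there is no branching.

By Farkas' lemma, an inequality valid for the LP follows from a nonnegative combination of available inequalities, which we form one term at a time. For a split cut, Farkas' lemma gives two inequalities valid for the LP, each of which implies the cut on one side of the disjunction. Every binary point lies on one of the two sides, so these two inequalities imply the cut.

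In operation 2, the residual stored at a node is at least as weak as the true residual of every path to that node. Hence each omitted arc can be charged to an inequality that is violated by all points whose paths attempt to use it. Let $B_i$ be the weighted diagram that rejects exactly the points leaving the BDD through an arc charged to one of the first $i$ inequalities. It has at most $n$ more nodes than were created. The diagram $B_0$ needs no premises, and $B_i$ follows from $B_{i-1}$ and the $i$-th inequality. The last of these diagrams represents the BDD.

Operations 3 and 4 are single inferences. In all cases, a diagram has no diagram premise of another order, and an inequality has at most one diagram premise. The proof thus has one order per cut.

To handle branching, relax each line generated at a search node so that it is also satisfied by all points that contradict a branching decision of that node. For a diagram, add a large weight to each arc that contradicts a decision. For an inequality, add the corresponding big-$M$ terms. Sizes and orders are unchanged, all inferences remain valid, and the branching decisions become trivially true. At each leaf, the LP and the cutoff give the relaxed form of $0\ge1$. At each inner node, this line follows from those of the two children. At the root, it is $0\ge1$ itself. □

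## 3 Hard Set Covering Instances

### 3.1 The lower bound

From now on, every row has exactly $k$ columns and $r=n/k$. The point with all coordinates $1/k$ is feasible for the LP relaxation, so the LP bound is at most $r$.

For $0<\gamma\le1/4$, we call an instance *$\gamma$-expanding* if it has the following two properties.

- **(E1)** For every set $P$ of at least $\gamma n$ columns, at most $16r/\gamma$ rows have fewer than $\gamma k/2$ columns in $P$.
- **(E2)** Any $j\le\gamma r/64$ rows together contain at least $(1-\gamma/4)jk$ columns.

Property (E1) is the opposite of small bandwidth: in every variable order, almost all rows meet every long interval. Property (E2) says that small collections of rows are nearly disjoint.

**Theorem 1.** *Let $d\ge0$ and $f\ge2$ be integers and let $\gamma=2^{-d-2}$. Consider a $\gamma$-expanding instance with $m\ge2$, $k\ge64\ln m$ and $r\ge2^{d+11}$. If*

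$$t\ \ge\ 2^{d+9}\,r\ln(rf),$$

*then every proof of the bound $t$ with fan-in $f$ and $d$ orders per cut has size greater than*

$$\tfrac12\exp\big(t/2^{2d+21}\big).$$

The proof is given in Section 5. We have made no attempt to optimize the constants.

For comparison, every valid bound $t$ has a proof of size $mn^{t+O(1)}$ with fan-in 2 and a single order. Start from the BDD of the points with at most $t-1$ ones and intersect it with the constraints one at a time. No layer needs more than $n^t$ nodes, and the last BDD is empty.

### 3.2 Random instances

In a *random instance*, the rows are independent and uniformly distributed sets of $k$ columns. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

**Proposition 2.** *Fix $d$ and let $\gamma=2^{-d-2}$. Let $m\ge n^2$ and $2^{d+6}\ln m\le k\le n/2^{d+11}$. With high probability, a random instance is $\gamma$-expanding, its LP bound lies between $r/2$ and $r$, and its optimal value exceeds $(r/8)\ln m$.*

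*Proof.* See Appendix A. □

Together with Theorem 1, this gives the result announced in the introduction. In the next two corollaries, $d$ and $f$ are fixed, proofs have fan-in $f$ and $d$ orders per cut, and the implied constants may depend on the fixed parameters. The *gap closed* by a bound is its improvement over the LP bound, divided by the difference between the optimal value and the LP bound.

**Corollary 1.** *Let $m=n^2$ and $\ln n\le r\le\sqrt n$. With high probability, every proof of size at most $e^r$ for a random instance proves a bound of $O(r\ln r)$. It therefore stays a factor $\Omega(\ln n/\ln r)$ below the optimal value and closes at most an $O(\ln r/\ln n)$ fraction of the gap.*

*Proof.* Proposition 2 applies for large $n$. By Theorem 1, a proof of a bound $t\ge2^{d+9}r\ln(rf)$ has size $e^{\Omega(r\ln r)}$, which exceeds $e^r$ for large $n$. The optimal value exceeds $(r/4)\ln n$ and the LP bound is at most $r$. □

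Taking $k=\lfloor n/\ln^cn\rfloor$ for a constant $c\ge1$ shows that size $\exp(\ln^cn)$ closes only an $O(\log\log n/\log n)$ fraction of the gap. At the other extreme, sparse rows give a bound that is exponential in the number of variables.

**Corollary 2.** *Fix an integer $g\ge1$. Let $m=n^K$ with $K=2^{d+12}g$, and let $k=\lceil2^{d+6}\ln m\rceil$. With high probability, every proof for a random instance of a bound that is at least $1/g$ times the optimal value has size $2^{\Omega(n)}$.*

*Proof.* By Proposition 2, such a bound satisfies $t>r\ln m/(8g)=2^{d+9}r\ln n$. For large $n$ we have $rf\le n$, so Theorem 1 applies. Moreover, $r\ln n=\Omega(n)$. □

### 3.3 Explicit instances

Let $q$ be a prime power and $N\ge2$. Index both the rows and the columns by the nonzero vectors of $\mathbb F_q^N$, and let $T_a=\{v:\langle a,v\rangle=1\}$. Then $m=n=q^N-1$, $k=q^{N-1}$ and $q-1<r<q$.

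Jamison (1977) and Brouwer and Schrijver (1978) proved that a set meeting every affine hyperplane of $\mathbb F_q^N$ has at least $N(q-1)+1$ points. A cover together with the origin is such a set. The optimal value of this *affine instance* is therefore at least $N(q-1)$, while its LP bound is less than $q$.

**Corollary 3.** *Let $q\ge2^{d+12}$ and $t\ge2^{d+9}q\ln(qf)$. Every proof of the bound $t$ for the affine instance, with fan-in $f$ and $d$ orders per cut, has size greater than $\frac12\exp(t/2^{2d+21})$.*

*Proof.* The conditions on $k$ and $r$ in Theorem 1 hold, so it suffices to check expansion for $\gamma=2^{-d-2}$. Two rows share at most $k/q$ columns. Thus $j$ rows contain at least $jk-j^2k/(2q)$ columns, which gives (E2).

For (E1), let $|P|\ge\gamma n$ and choose $a\in\mathbb F_q^N$ uniformly. For distinct $v\in P$, the events $\langle a,v\rangle=1$ have probability $1/q$, and any two are independent or disjoint. The number that occur has mean $\lambda=|P|/q\ge\frac34\gamma k$ and variance at most $\lambda$. By Chebyshev's inequality, this number is below $\gamma k/2\le\frac23\lambda$ with probability at most $9/\lambda$. Hence at most $9qk/\lambda\le12q/\gamma\le16r/\gamma$ rows have fewer than $\gamma k/2$ columns in $P$. □

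For example, let $N=\lfloor\sqrt q\rfloor$ and fix $d$ and $f$. Proofs of size $e^q$, which is superpolynomial in $n$, then stay a factor $\Omega(\log n/(\log\log n)^2)$ below the optimal value.

## 4 Lists and Flowers

Throughout this section, fix a partition of the columns into $V_1$ and $V_2$, and a positive integer $s$. We write a point as $x\cup y$ with $x\subseteq V_1$ and $y\subseteq V_2$, and we say that the pair $(x,y)$ satisfies or violates a line when $x\cup y$ does. The letters $X$ and $Y$ denote families of subsets of $V_1$ and $V_2$, respectively. Let $U(x)$ be the set of rows that $x$ does not cover, and similarly for $y$.

The three lemmas below are versions of known tools. Lemma 1 is the usual extraction of a spread subfamily (Alweiss et al. 2021). Lemmas 2 and 3 are a form of bottleneck counting for linear inequalities (Haken and Cook 1999, Sokolov 2024). Representing a spread family by an extreme member, as in Lemma 3, is also a step in the argument of Sheshadri (2026).

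### 4.1 Localized lines

Our aim is to show that the lines of a short proof say very little. If a typical point violates such a line, then one half of the point suffices to name a few rows, one of which is uncovered.

Formally, a line $L$ is *$h$-localized* on $X\times Y$ if each $x\in X$ and each $y\in Y$ can be given a *list* of at most $h$ rows with the following property: whenever $(x,y)\in X\times Y$ violates $L$, the point $x\cup y$ fails to cover some row on the list of $x$ or on the list of $y$. It is localized *from $X$* if the lists of all $y$ are empty, and *from $Y$* if the lists of all $x$ are empty.

Three observations follow directly from the definition. A covering constraint is 1-localized. Localization is preserved when $X$ and $Y$ shrink. Finally, if $L$ has at most $f$ premises, each $h$-localized on $X\times Y$, then $L$ is $fh$-localized there, by taking unions of lists. The task is to undo this growth by the factor $f$.

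### 4.2 Flowers

Let $0<\theta<1$. A probability distribution $\nu$ on the subsets of $V_1$ is *$(\theta,c)$-spread* if

$$\nu\big(I\subseteq U(x)\big)\le\theta^{|I|-c}\qquad\text{for every set $I$ of at most $s$ rows.}$$

It is a *$\theta$-flower with core $J$* if it is $(\theta,|J|)$-spread and $J\subseteq U(x)$ for every $x$ in its support. The same definitions apply to $V_2$. If $|J|<s$, taking $I=J\cup\{i\}$ shows that a $\theta$-flower leaves each row $i\notin J$ uncovered with probability at most $\theta$.

Any family of non-negligible probability contains a flower with a small core.

**Lemma 1.** *Let $\nu$ be $(\theta^2,c)$-spread and let $\nu(X)\ge\theta^b$. Then $X$ contains the support of a $\theta$-flower whose core has at most $b+2c$ rows.*

*Proof.* For a set $I$ of at most $s$ rows, define

$$\varphi(I)=\theta^{-|I|}\,\nu\big(x\in X\text{ and }I\subseteq U(x)\big).$$

Let $J$ maximize $\varphi$. Then $\theta^b\le\varphi(\emptyset)\le\varphi(J)\le\theta^{|J|-2c}$, so $|J|\le b+2c$. Let $\nu'$ be $\nu$ conditioned on $x\in X$ and $J\subseteq U(x)$. For $|I|\le s$,

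$$\nu'\big(I\subseteq U(x)\big)\le\frac{\theta^{|I|}\varphi(I)}{\theta^{|J|}\varphi(J)}\le\theta^{|I|-|J|}.$$

Thus $\nu'$ is a $\theta$-flower with core $J$. □

Two flowers with disjoint cores behave like a feasible solution with respect to short lists, since each of them covers the core of the other with high probability.

**Lemma 2.** *Let $\nu_1$ and $\nu_2$ be $\theta$-flowers on $V_1$ and $V_2$ with disjoint cores, each of at most $c<s$ rows. If $L$ is $h$-localized on $X\times Y$ and $\nu_1(X)\,\nu_2(Y)>2(c+h)\theta$, then some pair in $X\times Y$ satisfies $L$.*

*Proof.* Let $J_1$ and $J_2$ be the cores, and give empty lists to the sets outside $X$ and $Y$. Draw $x$ from $\nu_1$ and $y$ from $\nu_2$ independently.

Since $J_2$ is disjoint from $J_1$, the set $x$ covers all of $J_2$ except with probability at most $c\theta$. Given $x$, the set $y$ covers all rows on the list of $x$ that are not in $J_2$, except with probability at most $h\theta$. If both events occur, then $x\cup y$ covers the entire list of $x$. The same holds with the roles exchanged.

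Therefore, with positive probability, $(x,y)\in X\times Y$ and $x\cup y$ covers both lists. Such a pair satisfies $L$. □

### 4.3 Lines of threshold form

A line has *threshold form* on $X\times Y$ if there are real functions $a$ on $X$ and $b$ on $Y$ such that $(x,y)$ violates the line exactly when $a(x)+b(y)<0$. A linear inequality has threshold form on every product. For such lines, Lemma 2 has a converse in which the cores serve as lists.

**Lemma 3.** *Let $L$ have threshold form on $X\times Y$. Let $\mathcal F_1$ and $\mathcal F_2$ be collections of flowers supported in $X$ and $Y$, respectively, with cores of at most $h$ rows. Suppose that whenever $\nu_1\in\mathcal F_1$ and $\nu_2\in\mathcal F_2$ have disjoint cores, some pair in the product of their supports satisfies $L$. Then there are $X'\subseteq X$ and $Y'\subseteq Y$ such that:*

*(i) $L$ is $h$-localized on $X'\times Y'$ from $X'$, and also from $Y'$;*

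*(ii) no flower of $\mathcal F_1$ is supported in $X\setminus X'$, and no flower of $\mathcal F_2$ is supported in $Y\setminus Y'$.*

*Proof.* Let $X'$ consist of those $x$ that maximize $a$ over the support of some flower in $\mathcal F_1$. For each $x\in X'$, fix one such flower $\nu_x$ and denote its core by $J_x$. Define $Y'$, $\nu_y$ and $J_y$ in the same way using $b$ and $\mathcal F_2$. Every support contains a maximizer, which proves (ii).

Suppose that $(x,y)\in X'\times Y'$ violates $L$. By maximality, so does every pair in the product of the supports of $\nu_x$ and $\nu_y$. The hypothesis then gives a row in $J_x\cap J_y$. Since $J_x\subseteq U(x)$ and $J_y\subseteq U(y)$, this row is not covered by $x\cup y$. Hence the lists $J_x$ alone localize $L$, and so do the lists $J_y$ alone. □

## 5 Proof of the Lower Bound

### 5.1 Setup

Assume the hypotheses of Theorem 1, and consider a proof of the bound $t$ of size $S$. Since the all-ones point is feasible, $t\le n$. Set

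$$\ell=\Big\lfloor\frac{\gamma r}{512}\Big\rfloor,\qquad s=8\ell,\qquad\kappa=\exp\Big(-\frac{\gamma t}{128r}\Big).$$

The hypotheses say that $r\ge512/\gamma$ and $\kappa\le1/(rf)$. They imply

$$\ell\ge\max\Big\{1,\frac{\gamma r}{1024}\Big\},\qquad s\le\frac{\gamma r}{64},\qquad100\,\ell f\kappa\le1,\qquad\frac{16r}{\gamma}\,\kappa^2\le1.\tag{1}$$

In particular, $\kappa^{-\ell}\ge\exp(\gamma^2t/2^{17})=\exp(t/2^{2d+21})$. It thus suffices to derive a contradiction from the assumption

$$S\kappa^\ell\le\tfrac12.\tag{2}$$

We first choose the partition. Assign each column to $V_1$ or $V_2$ by a fair coin. By Hoeffding's inequality, a set of $u$ columns has fewer than $u/4$ of them in a given part with probability at most $e^{-u/8}$. Since $2(m+1)e^{-k/8}<1$, there is a partition in which each part contains at least $n/4$ columns and at least $k/4$ columns of every row. Fix this partition.

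Let $\mu_1$ and $\mu_2$ be the distributions on subsets of $V_1$ and $V_2$ that include each column independently with probability $p=t/(8n)$. Call a row *heavy* for a set $W$ of columns if it has at least $\gamma k/2$ columns in $W$, and *light* otherwise.

Let $W\subseteq V_1$, and let $I$ be a set of at most $s$ rows that are heavy for $W$. By (E2), the sum of the sizes of these rows exceeds the size of their union by at most $\gamma k|I|/4$. This excess can only decrease when the rows are intersected with $W$. Their union therefore contains at least $\gamma k|I|/4$ columns of $W$, and

$$\mu_1\big(I\subseteq U(x\cap W)\big)\le e^{-p\gamma k|I|/4}=\kappa^{4|I|}.\tag{3}$$

The same holds for $\mu_2$. All rows are heavy for $V_1$ and for $V_2$, so $\mu_1$ and $\mu_2$ are $\kappa^4$-flowers with empty cores.

### 5.2 Aligning the partition with the orders

A diagram may alternate between $V_1$ and $V_2$ many times, in which case it is far from having threshold form. We remove the alternations by fixing variables, as is done for oblivious branching programs (Alon and Maass 1988).

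Say that a line $L$ *splits* on $F_1\times F_2$ if one of the two families can be partitioned into classes, no more numerous than the size of $L$, such that $L$ has threshold form on the product of each class with the other family. An inequality always splits, with a single class.

**Lemma 4.** *Given at most $d$ variable orders, there are $P\subseteq V_1$ and $Q\subseteq V_2$, each of at least $\gamma n$ columns, with the following property. If the members of a family $F_1$ of subsets of $V_1$ agree outside $P$, and the members of a family $F_2$ of subsets of $V_2$ agree outside $Q$, then every weighted diagram with one of these orders splits on $F_1\times F_2$.*

*Proof.* Start with $P=V_1$ and $Q=V_2$, and process the orders one at a time. Take the shortest prefix of the current order that contains at least half of $P$ or at least half of $Q$. If it contains at least half of $P$, then it contains less than half of $Q$. In this case, keep the part of $P$ inside the prefix and the part of $Q$ outside it. The other case is symmetric. At the end, both sets have at least $2^{-d}n/4=\gamma n$ columns, and in each order one of them entirely precedes the other.

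Consider a diagram in whose order $P$ precedes $Q$, the opposite case being symmetric. Cut the diagram immediately after the last variable of $P$. For $(x,y)\in F_1\times F_2$, the part of the path above the cut depends only on $x$. Group the members of $F_1$ by the node in which this part ends. Within a class, the part of the path below the cut depends only on $y$. The weights of the two parts are the required functions $a(x)$ and $b(y)$. □

To use Lemma 4, we need flowers whose members differ only inside $P$. A diagram can take advantage of the rows that are light for $P$. However, there are few such rows, and almost all of them are typically covered by the columns that we fix.

**Lemma 5.** *Let $P\subseteq V_1$ have at least $\gamma n$ columns, and let $\mu_1(X)\ge2\kappa^{2\ell}$. Then $X$ contains the support of a $\kappa^2$-flower whose core has at most $3\ell$ rows and whose members agree outside $P$. The same holds for $V_2$.*

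*Proof.* By (E1), at most $16r/\gamma$ rows are light for $P$. Each has at least $k/4-\gamma k/2\ge\gamma k/2$ columns in $V_1\setminus P$, and so is heavy for $V_1\setminus P$. Call $w\subseteq V_1\setminus P$ *typical* if it leaves fewer than $\ell$ of these rows uncovered. By (3), (1) and a union bound, $x\setminus P$ fails to be typical with probability at most

$$\Big(\frac{16r}{\gamma}\Big)^{\ell}\kappa^{4\ell}\le\kappa^{2\ell}.$$

By averaging, there is a typical $w$ such that $\nu(X)\ge\kappa^{2\ell}$, where $\nu$ is $\mu_1$ conditioned on $x\setminus P=w$.

We claim that $\nu$ is $(\kappa^4,\ell)$-spread. Let $|I|\le s$. If $I$ contains at least $\ell$ rows that are light for $P$, then $w$ covers one of them and $\nu(I\subseteq U(x))=0$. Otherwise, at least $|I|-\ell$ rows of $I$ are heavy for $P$. The distribution of $x\cap P$ is unaffected by the conditioning, so (3) gives $\nu(I\subseteq U(x))\le\kappa^{4(|I|-\ell)}$.

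Now apply Lemma 1 with $\theta=\kappa^2$ and $b=c=\ell$ to the members of $X$ in the support of $\nu$. □

### 5.3 The derivation of one cut

The next lemma is the inner level of the argument. It takes place inside a single pair of flowers, and probabilities are measured with respect to these flowers.

**Lemma 6.** *Let $\nu_1$ and $\nu_2$ be $\kappa^2$-flowers on $V_1$ and $V_2$, with supports $F_1$ and $F_2$ and with disjoint cores of at most $3\ell$ rows each. Consider a sequence of lines of total size at most $S$. Suppose that each line either is $7\ell$-localized on $F_1\times F_2$, or splits on $F_1\times F_2$ and is implied by at most $f$ earlier lines of the sequence. Then the last line is satisfied by some pair in $F_1\times F_2$.*

*Proof.* We process the lines in order, maintaining $X\subseteq F_1$ and $Y\subseteq F_2$ such that all processed lines are $7\ell$-localized on $X\times Y$. Initially, $X=F_1$ and $Y=F_2$. A line of the first kind requires no change.

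Let $L$ be a line of the second kind, and assume by symmetry that its classes partition $F_1$. Since its premises have been processed, $L$ is $7\ell f$-localized on $X\times Y$. For a class $C$, let $\mathcal F_1$ and $\mathcal F_2$ consist of all $\kappa$-flowers with cores of at most $7\ell$ rows that are supported in $X\cap C$ and in $Y$, respectively. By (1),

$$2(7\ell+7\ell f)\kappa<1.$$

Hence, for any two of these flowers with disjoint cores, Lemma 2 gives a pair in the product of their supports that satisfies $L$.

Lemma 3 therefore applies. It yields $X_C\subseteq X\cap C$ and $Y_C\subseteq Y$ such that $L$ is $7\ell$-localized on $X_C\times Y_C$ from $X_C$. The distributions $\nu_1$ and $\nu_2$ are $(\kappa^2,3\ell)$-spread. By Lemma 1 with $\theta=\kappa$, $b=\ell$ and $c=3\ell$, part (ii) of Lemma 3 forces

$$\nu_1\big((X\cap C)\setminus X_C\big)<\kappa^\ell\qquad\text{and}\qquad\nu_2(Y\setminus Y_C)<\kappa^\ell.$$

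Replace $X$ by the union of the families $X_C$, and $Y$ by the intersection of the families $Y_C$. Each $x$ keeps the list from its own class, so $L$ is $7\ell$-localized on the new product.

There are at most $S$ classes over all lines. By (2), the final families satisfy $\nu_1(X)\ge1/2$ and $\nu_2(Y)\ge1/2$. Since $2(3\ell+7\ell)\kappa^2<1/4$, Lemma 2 applied to $\nu_1$ and $\nu_2$ gives a pair in $X\times Y$ that satisfies the last line. □

The families constructed in this proof depend on the two flowers, and hence on the variable orders for which they were chosen. They do not appear in the conclusion. This is what allows the next cut to use entirely different orders.

### 5.4 Combining the cuts

*Proof of Theorem 1.* We process the inequalities of the proof in order, skipping the diagrams. We maintain families $X$ and $Y$ such that every processed inequality is $3\ell$-localized on $X\times Y$. Initially, let

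$$X=\{x\subseteq V_1:|x|<t/2\},\qquad Y=\{y\subseteq V_2:|y|<t/2\}.$$

The expected sizes of $x$ and $y$ are at most $t/8$, so Markov's inequality gives $\mu_1(X)\ge3/4$ and $\mu_2(Y)\ge3/4$. Every pair in $X\times Y$ satisfies the cutoff, and every covering constraint is 1-localized. Initial inequalities thus require no change.

Let $L$ be the next inequality that is not initial. Its history uses at most $d$ orders. Let $P$ and $Q$ be the sets given by Lemma 4 for these orders. Let $\mathcal F_1$ consist of all $\kappa^2$-flowers supported in $X$ whose cores have at most $3\ell$ rows and whose members agree outside $P$. Define $\mathcal F_2$ in the same way from $Y$ and $Q$.

We verify the hypothesis of Lemma 3. Let $\nu_1\in\mathcal F_1$ and $\nu_2\in\mathcal F_2$ have disjoint cores and supports $F_1$ and $F_2$. Consider the subsequence of the proof formed by the inequalities preceding $L$, the history of $L$, and $L$ itself. The preceding inequalities are $3\ell$-localized on $F_1\times F_2\subseteq X\times Y$. The diagrams in the history split on $F_1\times F_2$ by Lemma 4, and $L$ splits because it is an inequality. By the definition of the history, the premises of these diagrams and of $L$ all belong to the subsequence. Lemma 6 now gives a pair in $F_1\times F_2$ that satisfies $L$, as required.

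Since $L$ has threshold form on all of $X\times Y$, Lemma 3 yields $X'\subseteq X$ and $Y'\subseteq Y$ such that $L$ is $3\ell$-localized on $X'\times Y'$. By part (ii) of that lemma and Lemma 5,

$$\mu_1(X\setminus X')<2\kappa^{2\ell}\qquad\text{and}\qquad\mu_2(Y\setminus Y')<2\kappa^{2\ell}.$$

Replace $X$ and $Y$ by $X'$ and $Y'$ and continue.

There are at most $S$ inequalities. By (2), each family loses probability at most $2S\kappa^{2\ell}\le\kappa^\ell\le1/4$ in total. At the end, $\mu_1(X)\mu_2(Y)\ge1/4>6\ell\kappa^4$, and the last line $0\ge1$ is $3\ell$-localized on $X\times Y$. Lemma 2, applied to the $\kappa^4$-flowers $\mu_1$ and $\mu_2$ with empty cores, gives a pair that satisfies $0\ge1$. This contradiction shows that (2) is false, which proves the theorem. □

## 6 Conclusion

Cuts let any number of relaxed decision diagrams, each with its own variable order, work on the same problem. We showed that on expanding set covering instances this freedom does not lead to strong bounds, as long as each cut uses a bounded number of orders. Beyond a factor $O(\log r)$ over the LP bound, the required size is exponential in the bound to be proved. The result is asymptotic and does not predict running times on instances of moderate size. It does show that, on these instances, no better choice of orders, merging rules or separation routines can produce strong bounds efficiently within the model.

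Several questions remain. The threshold $r\ln r$ may be larger than necessary, and we do not know whether it can be lowered to $O(r)$ for fan-in 2. The model includes neither auxiliary variables nor branching on general disjunctions. Our argument also relies on long constraints, so it does not apply to the independent set problem on graphs, the other benchmark of Tjandraatmadja and van Hoeve (2019). Finally, removing the limit on the number of orders per cut would require a new idea, since each additional order halves the set of variables available to the inner level of the proof.

## References

Alon N, Maass W (1988) Meanders and their applications in lower bounds arguments. *Journal of Computer and System Sciences* 37(2):118–129.

Alweiss R, Lovett S, Wu K, Zhang J (2021) Improved bounds for the sunflower lemma. *Annals of Mathematics* 194(3):795–815.

Atserias A, Kolaitis PG, Vardi MY (2004) Constraint propagation as a proof system. *Principles and Practice of Constraint Programming–CP 2004*, 77–91 (Springer).

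Becker B, Behle M, Eisenbrand F, Wimmer R (2005) BDDs in a branch and cut framework. *Experimental and Efficient Algorithms*, 452–463 (Springer).

Brouwer AE, Schrijver A (1978) The blocking number of an affine space. *Journal of Combinatorial Theory, Series A* 24(2):251–253.

Buss S, Itsykson D, Knop A, Riazanov A, Sokolov D (2021) Lower bounds on OBDD proofs with several orders. *ACM Transactions on Computational Logic* 22(4), Article 26.

Buss S, Itsykson D, Knop A, Sokolov D (2018) Reordering rule makes OBDD proof systems stronger. *Electronic Colloquium on Computational Complexity*, Report TR18-041.

Castro MP, Cire AA, Beck JC (2022) A combinatorial cut-and-lift procedure with an application to 0–1 second-order conic programming. *Mathematical Programming* 196:115–171.

Dash S (2010) On the complexity of cutting-plane proofs using split cuts. *Operations Research Letters* 38(2):109–114.

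Davarnia D, van Hoeve WJ (2021) Outer approximation for integer nonlinear programs via decision diagrams. *Mathematical Programming* 187:111–150.

Filmus Y, Hrubeš P, Lauria M (2016) Semantic versus syntactic cutting planes. *Symposium on Theoretical Aspects of Computer Science*.

Fleming N, Pankratov D, Pitassi T, Robere R (2017) Random $\Theta(\log n)$-CNFs are hard for cutting planes. *IEEE Symposium on Foundations of Computer Science*.

Garg A, Göös M, Kamath P, Sokolov D (2018) Monotone circuit lower bounds from resolution. *ACM Symposium on Theory of Computing*.

Haken A, Cook SA (1999) An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences* 58(2):326–335.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Hrubeš P, Pudlák P (2017) Random formulas, monotone circuits, and interpolation. *IEEE Symposium on Foundations of Computer Science*.

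Itsykson D, Knop A, Romashchenko A, Sokolov D (2020) On OBDD-based algorithms and proof systems that dynamically change the order of variables. *Journal of Symbolic Logic* 85(2):632–670.

Jamison RE (1977) Covering finite fields with cosets of subspaces. *Journal of Combinatorial Theory, Series A* 22(3):253–266.

Krajíček J (2008) An exponential lower bound for a constraint propagation proof system based on ordered binary decision diagrams. *Journal of Symbolic Logic* 73(1):227–237.

Li X, Davarnia D (2026) Scalable parallel branch-and-cut for combinatorial optimization with linear side constraints via decision diagrams. arXiv:2612.25959.

Lovász L (1975) On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13(4):383–390.

Lovett S, Meka R, Mertz I, Pitassi T, Zhang J (2022) Lifting with sunflowers. *Innovations in Theoretical Computer Science*.

Pudlák P (1997) Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62(3):981–998.

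Sheshadri K (2026) Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471.

Sokolov D (2024) Random $(\log n)$-CNF are hard for cutting planes (again). *ACM Symposium on Theory of Computing*.

Tjandraatmadja C, van Hoeve WJ (2019) Target cuts from relaxed decision diagrams. *INFORMS Journal on Computing* 31(2):285–301.

## A Proof of Proposition 2 on Random Instances

We use two Chernoff bounds for a binomial or hypergeometric variable with mean $\lambda$ (Hoeffding 1963). It is below $\lambda/2$ with probability at most $e^{-\lambda/8}$, and above $2\lambda$ with probability at most $e^{-\lambda/3}$. The assumptions of the proposition give $\gamma k\ge16\ln m$ and $r\ge2^{11}$.

**Property (E1).** Fix a set $P$ of at least $\gamma n$ columns. Each row has fewer than $\gamma k/2$ columns in $P$ with probability at most $e^{-\gamma k/8}$, independently of the other rows. Let $u=\lfloor16r/\gamma\rfloor+1$. The probability that this happens for $u$ rows is at most

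$$\big(me^{-\gamma k/8}\big)^u\le e^{-\gamma ku/16}\le e^{-n}.$$

There are at most $2^n$ sets $P$, so (E1) fails with probability at most $(2/e)^n$.

**Property (E2).** Fix $j\le\gamma r/64$ rows and draw their columns one at a time, without repetition inside a row. Whatever the previous draws, a draw lands in an earlier one of these rows with probability at most $jk/(n-k)\le2j/r\le\gamma/32$. The size of the union is $jk$ minus the number of such draws. With $u=\lceil\gamma jk/4\rceil$, the probability of at least $u$ such draws is at most

$$\binom{jk}{u}\Big(\frac{\gamma}{32}\Big)^u\le\Big(\frac e8\Big)^u\le e^{-\gamma jk/4}\le m^{-4j}.$$

Summing over the choices of rows, (E2) fails with probability at most $\sum_{j\ge1}m^{-3j}$, which tends to zero.

**The LP bound.** We have already seen that the LP bound is at most $r$. The number of rows containing a given column is binomial with mean $m/r\ge n$. Except with probability $ne^{-n/3}$, every column therefore lies in at most $2m/r$ rows. Adding all constraints then gives $(2m/r)\sum_jz_j\ge m$, so the LP bound is at least $r/2$.

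**The optimal value.** Let $\tau=\lfloor(r/8)\ln m\rfloor$, which is at most $n/2$. A fixed set of $\tau$ columns leaves a random row uncovered with probability

$$\prod_{j=0}^{\tau-1}\Big(1-\frac{k}{n-j}\Big)\ge\Big(1-\frac2r\Big)^{\tau}\ge e^{-4\tau/r}\ge m^{-1/2}.$$

It thus covers all rows with probability at most $e^{-\sqrt m}\le e^{-n}$. Except with probability $(2/e)^n$, no set of $\tau$ columns is a cover, and the optimal value is at least $\tau+1>(r/8)\ln m$. □
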